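\documentclass[11pt]{article}

\usepackage[a4paper,textwidth=15cm,textheight=25cm]{geometry}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1. }}{\hfill\rule{0.5em}{0.5em}\par\medskip}

\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Fs}[2]{\overline{F}_{#1,#2}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}

\title{On the limit behavior of iterated equilibrium distributions for sums of independent lifetimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

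\begin{document}

\maketitle

\begin{abstract}
We study the $s$-iterated equilibrium distribution of a sum of independent lifetimes with finite moments of order $2s$. Its uniform distance to an exponential law is at most $C(1+D)/s$, whatever the number of summands. Here $C$ is an absolute constant and $D$ is the largest deviation from log-concavity among the normalized moment sequences of the summands. This order is optimal for $D\leq s$. We also determine the $s$-th moment of the sum up to a factor $e^{C(1+D)}$. For a lifetime with all moments finite, the exponential approximation holds uniformly over all positively weighted sums of independent copies if and only if the lifetime has increasing failure rate in an asymptotic sense. For sums of i.i.d.\ Weibull variables with shape parameter less than one we find a phase transition, at which the limits are mixtures of two exponentials.
\end{abstract}

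\section{Introduction}
The equilibrium distribution of a lifetime is the law of the stationary residual life of the associated renewal process. Its iterates were used by Averous and Meste~\cite{AM89} and by Fagiuoli and Pellerey~\cite{FP93} to grade ageing properties, and in insurance their tails appear as normalized stop-loss transforms. Arab, Hadjikyriakou and Oliveira~\cite{AHO19} asked what happens when the number of iterations grows. They found the limits for the Gamma and Weibull families, gave a recursion for the iterates of a convolution power, and used the exponential limit to approximate stop-loss transforms of high order. For one fixed distribution, rescaled limits go back to Harkness and Shantaram~\cite{HS69}; see also van Beek and Braat~\cite{BB73} and Vardi, Shepp and Logan~\cite{VSL81}.

A stop-loss contract usually covers an aggregate of many claims with different sizes and distributions. A limit theorem for each fixed aggregate does not say how large the order must be before the approximation is valid. In this paper we prove an error bound that does not depend on the number of claims. We also identify the claim distributions for which the approximation is uniform over all weighted sums.

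We first fix the notation. A \emph{lifetime} is a nonnegative random variable that is not almost surely zero. No density is assumed. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

\begin{definition}
Let $X$ be a lifetime and $\Fs{X}{0}(x)=\dP(X>x)$. For integers $s\geq1$, the $s$-iterated equilibrium distribution of $X$ has tail
$$
\Fs{X}{s}(x)=\frac{1}{\mu_{X,s-1}}\int_x^\infty\Fs{X}{s-1}(t)\,dt,
\qquad\mbox{where}\quad \mu_{X,s}=\int_0^\infty\Fs{X}{s}(t)\,dt,
$$
provided $\dE X^s<\infty$. Its distance to the exponential family is
$$
\Delta_s(X)=\inf_{\lambda>0}\,\sup_{x\geq0}\left|\Fs{X}{s}(x)-e^{-\lambda x}\right|.
$$
\end{definition}
In \cite{AHO19} this tail is written $\overline{T}_{X,s+1}$. Fubini's theorem gives the familiar expressions
\begin{equation}
\label{eq:closed}
\Fs{X}{s}(x)=\frac{\dE(X-x)_+^s}{\dE X^s},\qquad
\mu_{X,s}=\frac{a_{s+1}(X)}{a_s(X)},\qquad\mbox{where}\quad a_k(X)=\frac{\dE X^k}{k!}.
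\end{equation}

Recall that $X$ has increasing failure rate (IFR) if $\dP(X>0)=1$ and its tail is log-concave. For this class, sums present no difficulty, because of the following classical result.
\begin{theorem}[Barlow, Marshall and Proschan~\cite{BMP63}]
\label{thm:BMP}
A sum of independent IFR lifetimes is IFR. If $X$ is IFR, the sequence $(a_k(X))_{k\geq0}$ is log-concave.
\end{theorem}
The IFR assumption already excludes every claim that may be zero. To treat arbitrary summands, we measure by how much log-concavity fails.
\begin{definition}
\label{def:defect}
The defect $D_m(a)$ of a positive sequence $(a_k)_{0\leq k\leq m}$ is the smallest $D\geq0$ for which there is a log-concave sequence $q$ with $a_k\leq q_k\leq e^Da_k$ for $0\leq k\leq m$. For a lifetime with finite moment of order $m$, $D_m(X)$ is the defect of $(a_k(X))_{0\leq k\leq m}$.
\end{definition}
Equivalently, $D_m(a)$ is the largest gap between $\log a_k$ and its least concave majorant on $\{0,\ldots,m\}$. It does not change when $a$ is multiplied by a positive geometric sequence. In particular, $D_m(X)$ does not depend on the scale of $X$.

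Our main result, Theorem~\ref{thm:main}, concerns a sum $S=X_1+\cdots+X_n$ of independent lifetimes with finite moments of order $2s$. With $D=\max_iD_{2s}(X_i)$, it gives
$$
\sup_{x\geq0}\left|\Fs{S}{s}(x)-e^{-x/\mu_{S,s}}\right|\leq C\,\frac{1+D}{s}.
$$
Replacing each moment sequence by a log-concave one would lead to the sum of the defects. The point is that only the largest one matters. There is also a converse. If $X$ has all its moments, then $\Delta_s\to0$ uniformly over positively weighted sums of independent copies of $X$ if and only if $D_m(X)=o(m)$, and this is equivalent to an asymptotic form of the IFR property (Theorems~\ref{thm:iff} and~\ref{thm:tail}).

Theorem~\ref{thm:main} also shows that a saddle point formula of the kind studied by Hayman~\cite{Hay56} gives $\dE S^s$ up to a factor $e^{C(1+D)}$. For comparison, the estimate of Lata{\l}a~\cite{Lat97}, valid for all independent nonnegative summands, determines $\dE S^s$ up to a factor $C^s$. Ours is sharper when $D=o(s)$, and then it gives the $L^s$ norm up to a factor $1+o(1)$. For identically distributed summands, $a_s(S)$ is the partition function of a random allocation model, surveyed by Janson~\cite{Jan12} mainly for $s$ of order $n$. We need no relation between $s$ and $n$.

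The plan of the paper is the following. Section~2 relates the distance to the exponential family to the moments. Section~3 contains the main tool, a local estimate for convolutions of almost log-concave sequences. In Section~4 we prove the error bound and its optimality. Section~5 gives the necessary and sufficient conditions for uniform convergence. Section~6 describes how the approximation fails for Weibull summands with shape parameter less than one.

\section{Moments and distance to the exponential family}
For a lifetime $X$ with finite moment of order $s$, let $X^*$ have law $x^s\,\dP(X\in dx)/\dE X^s$, the order $s$ being understood. By (\ref{eq:closed}),
\begin{equation}
\label{eq:bias}
\Fs{X}{s}(x)=\dE\left(1-\frac{x}{X^*}\right)_+^s,\qquad \mu_{X,s}=\frac{\dE X^*}{s+1}.
\end{equation}
Since $0\leq e^{-su}-(1-u)_+^s\leq1/s$ for $u\geq0$, we have
\begin{equation}
\label{eq:mix}
\left|\Fs{X}{s}(x)-\dE e^{-sx/X^*}\right|\leq\frac1s .
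\end{equation}
So the iterated distribution is nearly exponential when $\log X^*$ is concentrated. The connection with length biasing is classical; see \cite{VSL81}. We need a quantitative form of it in each direction.

\begin{proposition}
\label{prop:upper}
Let $s\geq2$ and let $S$ be a lifetime with finite moment of order $2s$. Assume that, for some $\theta>0$ and $L\geq1$,
\begin{equation}
\label{eq:peak}
a_k(S)\theta^k\leq e^La_s(S)\theta^s,\qquad 0\leq k\leq2s.
\end{equation}
Put $\eps=L/s$ and $\mu=\mu_{S,s}$. Then $\sup_{x\geq0}|\Fs{S}{s}(x)-e^{-x/\mu}|\leq C\eps$. If $\eps\leq c$, then also $|\theta\mu-1|\leq C\sqrt\eps$ and
\begin{equation}
\label{eq:rel}
\left|\log\Fs{S}{s}(y\mu)+y\right|\leq C\eps(y+y^2),\qquad 0\leq y\leq s/8.
\end{equation}
\end{proposition}
\begin{proof}
We may assume that $\eps$ is small, and hence that $s$ is large. Let $Y=\log(\theta S^*/s)$. For integers $j$ with $|j|\leq s/2$, (\ref{eq:peak}) gives
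$$
\dE e^{jY}=\frac{(s+j)!}{s!\,s^j}\,\frac{a_{s+j}(S)\theta^{s+j}}{a_s(S)\theta^s}\leq e^{L+j^2/s}.
$$
For real $z$ with $|z|\leq s/4$, take $j=\lceil\max(|z|,\sqrt{Ls})\rceil\leq|z|+2\sqrt{Ls}\leq s/2$. By Jensen's inequality,
$$
\log\dE e^{zY}\leq\frac{|z|}{j}\left(L+\frac{j^2}{s}\right)\leq3\sqrt\eps\,|z|+\eps z^2 .
$$
Letting $z\to0$ shows that $|\dE Y|\leq3\sqrt\eps$. Thus $Z=Y-\dE Y$ satisfies $\log\dE e^{zZ}\leq7\eps z^2$ for $\eps^{-1/2}\leq|z|\leq s/4$. In particular $\dE e^{|Z|/\sqrt\eps}\leq2e^7$. For $|z|\leq\eps^{-1/2}$, expanding the exponential gives $\dE e^{zZ}\leq1+2e^7\eps z^2$. Therefore
\begin{equation}
\label{eq:subg}
0\leq\log\dE e^{zZ}\leq C\eps z^2,\qquad|z|\leq s/4.
\end{equation}

Write $S^*=ge^Z$, where $g=se^{\dE Y}/\theta$. By (\ref{eq:bias}) and (\ref{eq:subg}), $\mu=(1+O(\eps))g/s$. This proves the estimate for $\theta\mu$. Using Jensen's inequality on the left and $e^{-Z}\geq1-Z$ on the right,
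$$
\left(1-\frac ys\,\dE e^{-Z}\right)_+^s\leq\Fs{S}{s}\left(\frac{yg}{s}\right)\leq\dE\exp\left(-ye^{-Z}\right)\leq e^{-y}\,\dE e^{yZ}.
$$
For $0\leq y\leq s/4$, both extremes have logarithm $-y+O(\eps(y+y^2))$. Replacing $g/s$ by $\mu$ gives (\ref{eq:rel}).

For $y\leq\eps^{-1/2}$, (\ref{eq:rel}) implies $|\Fs{S}{s}(y\mu)-e^{-y}|\leq C\eps(y+y^2)e^{-y}\leq C\eps$. For larger $y$, both tails are at most $C\exp(-\eps^{-1/2})\leq C\eps$, by monotonicity.
\end{proof}

\begin{lemma}
\label{lem:lower}
Let $X$ be a lifetime with finite moment of order $s$. There is $g>0$ such that
$$
\dE\min\left(1,\log^2(X^*/g)\right)\leq C\left(\Delta_s(X)+\frac1s\right).
$$
\end{lemma}
\begin{proof}
Choose $\lambda$ attaining the infimum in $\Delta_s(X)$ up to $1/s$, and put $g=s/\lambda$ and $W=e^{-g/X^*}$. By (\ref{eq:mix}) at $x=1/\lambda$ and $x=2/\lambda$, both $|\dE W-e^{-1}|$ and $|\dE W^2-e^{-2}|$ are at most $\Delta_s(X)+2/s$. Hence $\dE(W-e^{-1})^2\leq2(\Delta_s(X)+2/s)$. It remains to note that $|\exp(-e^{-z})-e^{-1}|\geq c\min(1,|z|)$ for all real $z$.
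\end{proof}

\section{Convolutions of almost log-concave sequences}
Condition (\ref{eq:peak}) says that, after exponential tilting, the term of index $s$ of a convolution is comparable to the largest term. In this section we prove such a statement for any number of factors.

For an integer valued variable $K$, let $Q(K)=\max_k\dP(K=k)$. We quote the following special case of an inequality for concentration functions.
\begin{lemma}[Miroshnikov and Rogozin~\cite{MR80}]
\label{lem:MR}
If $K_1,\ldots,K_n$ are independent, nondegenerate and integer valued, then
$$
Q(K_1+\cdots+K_n)\leq C\left(\sum_{i=1}^n\frac{1-Q(K_i)}{Q(K_i)^2}\right)^{-1/2}.
$$
\end{lemma}

Throughout this section $D\geq0$ is given. We write $A\lesssim B$ for $A\leq e^{C(1+D)}B$, and $A\approx B$ when $A\lesssim B\lesssim A$. We begin with a single summand.

\begin{lemma}
\label{lem:one}
Let $m\geq1$ and let $K$ have a positive probability function $p$ on $\{0,\ldots,m\}$, with $D_m(p)\leq D$. Define $\tau(k)=\Cov(K,\ind_{\{K\geq k\}})/p(k)$ for $0\leq k\leq m$. There are an integer $k_0$ and a number $v>0$ such that, with $\xi=|K-k_0|$,
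\begin{enumerate}
\item[(a)] $\dE\xi^2\lesssim v$, \ $\dE\xi^4\lesssim v+v^2$ \ and \ $\max_k|k-k_0|^4p(k)\lesssim(1+v)^{3/2}$;
\item[(b)] $(1-Q(K))/Q(K)^2\gtrsim v$;
\item[(c)] $\tau(K)\lesssim v+\xi^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $q$ be log-concave with $p\leq q\leq e^Dp$, extended by zero outside $\{0,\ldots,m\}$. Let $k_0$ be a mode of $q$, and let $w$ be the smallest positive integer such that both $q(k_0-w)$ and $q(k_0+w)$ are at most $q(k_0)/2$. Put
$$
\rho=\max(q(k_0-1),q(k_0+1)),\qquad v=w^3\rho .
$$
By log-concavity, for every $j\geq0$,
\begin{equation}
\label{eq:decay}
q(k+j)\leq2^{1-j/w}q(k)\ \ \mbox{if }k\geq k_0,\qquad
q(k-j)\leq2^{1-j/w}q(k)\ \ \mbox{if }k\leq k_0.
\end{equation}
Moreover, $q>q(k_0)/2$ at $w$ consecutive points. Since $1\leq\sum_kq(k)\leq e^D$, it follows that $q(k_0)\approx1/w$. If $w\geq2$, then $\rho>q(k_0)/2$ and $v\approx w^2$. If $w=1$, then $v\lesssim1$. In both cases $w^2\approx1+v$.

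Applying (\ref{eq:decay}) from $k_0\pm1$ gives $\dE\xi^r\leq Cw^{r+1}\rho=Cw^{r-2}v$ for $r=1,2,4$. Applying it from $k_0$ gives $|k-k_0|^4p(k)\lesssim w^3$. This proves (a), and also $\dE\xi\lesssim w$.

For (b), note that $Q(K)\lesssim1/w$. If $w=1$, two points have probability at least $e^{-D}\rho$. If $w\geq2$, there are $w$ points with probability at least $e^{-D}\rho/2$. Hence $1-Q(K)\gtrsim w\rho$, and (b) follows.

For (c), if $k>k_0$ then (\ref{eq:decay}) gives
$$
\tau(k)p(k)=\dE[K-\dE K;\,K\geq k]\leq\sum_{j\geq0}(k-k_0+j+\dE\xi)\,q(k+j)\lesssim q(k)\,w\,(k-k_0+w).
$$
If $k\leq k_0$, then in the same way
$$
\tau(k)p(k)=\dE[\dE K-K;\,K\leq k-1]\lesssim q(k-1)\,w\,(k_0-k+w).
$$
For $k\neq k_0$ we obtain $\tau(k)\lesssim(k-k_0)^2+w^2\lesssim(k-k_0)^2+v$, because $|k-k_0|\geq1$. Finally, $\tau(k_0)\lesssim\rho w^2/p(k_0)\lesssim v$.
\end{proof}

For $D=0$, the sum in the next theorem is itself log-concave, and the size of its largest probability is known; see Bobkov, Marsiglietti and Melbourne~\cite{BMM22}. For $D>0$ the difficulty is the lower bound at a prescribed point. We obtain it from the covariance kernel $\tau$ of Cacoullos and Papathanasiou~\cite{CP89}.

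\begin{theorem}
\label{thm:local}
Let $m\geq1$ and let $K_1,\ldots,K_n$ be independent, with positive probability functions on $\{0,\ldots,m\}$ whose defects are at most $D$. Assume that $N=K_1+\cdots+K_n$ has integer mean $s$. Then
$$
\frac{e^{-C(1+D)}}{\sqrt{1+\Var N}}\leq\dP(N=s)\leq Q(N)\leq\frac{e^{C(1+D)}}{\sqrt{1+\Var N}} .
$$
\end{theorem}
\begin{proof}
Let $v_i,\xi_i,\tau_i$ be given by Lemma~\ref{lem:one}, and put $\sigma^2=\sum_iv_i$. For a set $I$ of indices, write $N_I=\sum_{i\in I}K_i$ and $B_I=\sum_{i\in I}\xi_i^2$, and let $B=\sum_{i=1}^n\xi_i^2$. By Lemmas~\ref{lem:MR} and~\ref{lem:one}(b), for nonempty $I$,
\begin{equation}
\label{eq:anti}
Q(N_I)\lesssim\Big(\sum_{i\in I}v_i\Big)^{-1/2}.
\end{equation}
As $\Var N\lesssim\sigma^2$ and $Q(N)\leq1$, the upper bound follows. Chebyshev's inequality gives $Q(N)\geq c(1+\Var N)^{-1/2}$. So it is enough to prove that $\dP(N=s)\gtrsim Q(N)$.

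We may assume that $\dP(N=s)\leq1/2$. Then $\dE|N-s|\geq1/2$, and so $\sigma\gtrsim1$. Let $U$ be uniform on $(-1/2,1/2)$ and independent of $N$. The density of $N+U$ is bounded by $Q(N)$, hence
$$
\frac{1}{4Q(N)}\leq\dE|N+U-s|\leq\dE|N-s|+\frac14\leq\frac32\,\dE|N-s| .
$$
By (\ref{eq:anti}), this gives $\dE|N-s|\gtrsim\sigma$. On the other hand, since $\dE N=s$,
\begin{align*}
\frac12\,\dE|N-s|=\Cov(N,\ind_{\{N\geq s\}})
&=\sum_{i=1}^n\sum_{k=0}^m\dP(N-K_i=s-k)\Cov(K_i,\ind_{\{K_i\geq k\}})\\
&=\dE\Big[\sum_{i=1}^n\tau_i(K_i);\,N=s\Big].
\end{align*}
By Lemma~\ref{lem:one}(c) and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:CS}
\sigma^2\lesssim\dP(N=s)\;\dE\left[\sigma^4+B^2;\,N=s\right].
\end{equation}

We claim that $\dE[B^2;N=s]\lesssim\sigma^3$. By Lemma~\ref{lem:one}(a), $\dE B_I^2\lesssim\sigma^4+\sigma^2\lesssim\sigma^4$ for every $I$. Conditioning on $(K_i)_{i\in I}$ and using (\ref{eq:anti}), we get
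\begin{equation}
\label{eq:split}
\dE[B_I^2;\,N=s]\leq\dE B_I^2\;Q(N_{I^c})\lesssim\sigma^3
\qquad\mbox{whenever}\quad\sum_{i\notin I}v_i\geq\frac{\sigma^2}{4}.
\end{equation}
Since $B^2\leq2B_I^2+2B_{I^c}^2$, it suffices to choose $I$ suitably.
\begin{description}
\item[{\rm\textit{The case $\max_iv_i\leq\sigma^2/2$}.}] There is $I$ with $\sigma^2/4\leq\sum_{i\in I}v_i\leq3\sigma^2/4$, and (\ref{eq:split}) applies to both $I$ and $I^c$.
\item[{\rm\textit{The case $v_j>\sigma^2/2$ for some $j$}.}] Now (\ref{eq:split}) applies to the complement of $\{j\}$. Conditioning on the variables other than $K_j$ and using the last bound in Lemma~\ref{lem:one}(a), we also have $\dE[\xi_j^4;N=s]\lesssim(1+v_j)^{3/2}\lesssim\sigma^3$.
\end{description}
This proves the claim. As $\sigma^4\,\dP(N=s)\lesssim\sigma^3$ by (\ref{eq:anti}), inequality (\ref{eq:CS}) yields $\dP(N=s)\gtrsim1/\sigma\gtrsim Q(N)$.
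\end{proof}

\section{Iterated distributions of convolutions}
Let $X_1,\ldots,X_n$ be independent lifetimes with finite moments of order $2s$, and define the polynomials
$$
M_i(z)=\sum_{k=0}^{2s}a_k(X_i)z^k,\qquad M(z)=\prod_{i=1}^nM_i(z).
$$
The function $h(z)=zM'(z)/M(z)$ increases strictly from $0$ to $2ns$ on $(0,\infty)$. Let $\theta$ be the solution of $h(\theta)=s$. We can now prove the main result.

\begin{theorem}
\label{thm:main}
Let $s\geq2$ and $n\geq1$, and let $X_1,\ldots,X_n$ be independent lifetimes with finite moments of order $2s$. Put $S=X_1+\cdots+X_n$, $D=\max_iD_{2s}(X_i)$ and $\eps=(1+D)/s$. Then
\begin{equation}
\label{eq:main}
\sup_{x\geq0}\left|\Fs{S}{s}(x)-e^{-x/\mu_{S,s}}\right|\leq C\eps
\end{equation}
and
\begin{equation}
\label{eq:moment}
e^{-C(1+D)}\leq\dE S^s\cdot\frac{\theta^s\sqrt{1+\theta h'(\theta)}}{s!\,M(\theta)}\leq e^{C(1+D)}.
\end{equation}
If $\eps\leq c$, then moreover $|\theta\mu_{S,s}-1|\leq C\sqrt\eps$ and
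\begin{equation}
\label{eq:stoploss}
\left|\log\frac{\dE(S-y\mu_{S,s})_+^s}{e^{-y}\,\dE S^s}\right|\leq C\eps(y+y^2),\qquad0\leq y\leq s/8.
\end{equation}
\end{theorem}
\begin{proof}
Let the $K_i$ be independent, with $\dP(K_i=k)=a_k(X_i)\theta^k/M_i(\theta)$ for $0\leq k\leq2s$. These probability functions have defect at most $D$. The sum $N$ of the $K_i$ has mean $h(\theta)=s$ and variance $\theta h'(\theta)$. By the multinomial formula,
$$
\dP(N=k)=\frac{a_k(S)\theta^k}{M(\theta)},\qquad0\leq k\leq2s.
$$
Theorem~\ref{thm:local} therefore gives (\ref{eq:moment}). It also gives (\ref{eq:peak}) with $L=C(1+D)$, and the remaining assertions follow from Proposition~\ref{prop:upper}.
\end{proof}

The same argument shows that defects do not accumulate under convolution. For sup-convolutions, a similar phenomenon is known from the Shapley--Folkman lemma; see Aubin and Ekeland~\cite{AE76}.
\begin{corollary}
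For independent lifetimes with finite moments of order $m$,
$$
D_m(X_1+\cdots+X_n)\leq C\Big(1+\max_iD_m(X_i)\Big).
$$
\end{corollary}
\begin{proof}
Let $S$ be the sum and $D=\max_iD_m(X_i)$. For $0<k<m$, define the $K_i$ as above, but on $\{0,\ldots,m\}$ and with $\theta$ chosen so that $\dE N=k$. Theorem~\ref{thm:local} gives $a_j(S)\theta^j\leq e^{C(1+D)}a_k(S)\theta^k$ for all $j\leq m$. So the gap to the concave majorant at $k$ is at most $C(1+D)$. At $0$ and $m$ there is no gap.
\end{proof}

The bound (\ref{eq:main}) has the right order in both $s$ and $D$, even if the best exponential law is used.
\begin{proposition}
For every $s\geq2$ and $D\geq0$ there is a lifetime $X$ with $\sup_mD_m(X)\leq D$ and $\Delta_s(X)\geq c\min(1,(1+D)/s)$.
\end{proposition}
\begin{proof}
The constant $X=1$ has zero defect, and $\Fs{X}{s}(x)=(1-x)_+^s$. An exponential tail at $2/s$ is the square of its value at $1/s$. Hence
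$$
3\Delta_s(X)\geq(1-1/s)^{2s}-(1-2/s)^s\geq c/s.
$$
This settles the case $\min(D,s)\leq D_0$, for any fixed absolute constant $D_0$. Decreasing $D$ if necessary, we may now assume that $D_0\leq D\leq s$, with $D_0$ large.

Let $G_k$ have distribution $\Gamma(k+1,1)$, and define $x_1<x_2$ by $\dP(G_s<x_1)=\dP(G_s>x_2)=e^{-D}$. Let $X$ be a standard exponential variable conditioned to avoid $[x_1,x_2]$. Then $a_k(X)$ is proportional to $\dP(G_k\notin[x_1,x_2])$. This probability lies in $[e^{-D},1]$, because $G_k$ is stochastically increasing in $k$. Thus $D_m(X)\leq D$ for all $m$.

The density of $G_s$ at $s+u$, for $u\geq0$, is at least $cs^{-1/2}e^{-u^2/(2s)}$. So $\dP(G_s>s+u)\geq ce^{-u^2/s}$, and $x_2\geq s+\sqrt{Ds/2}$ when $D_0$ is large. Also $x_1\leq s+1$, since the median of $G_s$ is below its mean. Therefore $\log(x_2/x_1)\geq c\sqrt{D/s}$. The variable $X^*$ lies on each side of $[x_1,x_2]$ with probability $1/2$, so Lemma~\ref{lem:lower} gives $\Delta_s(X)+1/s\geq cD/s$. For $D_0$ large this proves the assertion.
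\end{proof}

\begin{example}
In the following cases, the number of summands and their scales are arbitrary.
\begin{enumerate}
\item[(a)] Suppose each claim $X_i$ has a policy limit $\ell_i$, so that $X_i\leq\ell_i$, and that $\dP(X_i=\ell_i)\geq q>0$. Then $q\ell_i^k/k!\leq a_k(X_i)\leq\ell_i^k/k!$. So $D\leq\log(1/q)$ and $\Delta_s(S)\leq C\log(e/q)/s$.
\item[(b)] Suppose the $X_i$ are Gamma distributed, with shape parameters at least $\alpha\in(0,1)$. Shapes at least one give zero defect. For smaller shapes and unit scale, $\alpha/k\leq a_k\leq1$ for $k\geq1$. Hence $\Delta_s(S)\leq C\log(2s/\alpha)/s$.
\item[(c)] Suppose the $r$-iterated equilibrium distribution of $X$ is IFR for some $r$. Its normalized moments are $a_{k+r}(X)/a_r(X)$, so $(a_k(X))_{k\geq r}$ is log-concave by Theorem~\ref{thm:BMP}. Changing finitely many terms makes the whole sequence log-concave, so $\sup_mD_m(X)<\infty$. Hence $\Delta_s(S)=O(1/s)$, uniformly over sums of independent rescaled copies of $X$.
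\end{enumerate}
\end{example}

\section{Iterated distributions induced by weighted sums}
We now show that a small defect is also necessary. It is enough to test the approximation on one summand plus a constant.

\begin{proposition}
\label{prop:converse}
Let $X$ be a lifetime with finite moment of order $s$, and put $\eta=1/s+\sup_{u>0}\Delta_s(u+X)$. If $\eta\leq c$, then
$$
D_m(X)\leq C\left(\frac{m^2}{s}+s\sqrt\eta\right),\qquad1\leq m\leq s/4.
$$
\end{proposition}
\begin{proof}
Write $a_j=a_j(X)$. For $u>0$, let $R=(u+X)^*$ and, given $R$, let $K$ be binomial with parameters $s$ and $1-u/R$. Then
\begin{equation}
\label{eq:K}
\dP(K=j)=\frac{s!\,u^s}{\dE(u+X)^s}\cdot\frac{a_ju^{-j}}{(s-j)!},\qquad0\leq j\leq s.
\end{equation}
With $g$ as in Lemma~\ref{lem:lower} for $u+X$, we have $|u/R-\min(1,u/g)|\leq\min(1,|\log(R/g)|)$. Hence
$$
\Var K\leq s/4+s^2\Var(u/R)\leq d^2/2,
$$
where $d=C_1s\sqrt\eta$ for a suitable absolute constant $C_1\geq1$. For small $\eta$ we have $m+4d\leq s/2$.

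Fix $k\in\{0,\ldots,m\}$. By (\ref{eq:K}), $\dE K$ takes every value in $(0,s)$ as $u$ varies, so we may choose $u$ with $\dE K=k+d$. By Chebyshev's inequality, some integer $l\in[k,k+2d]$ has $\dP(K=l)\geq1/(2s+2)$. The second differences of $j\mapsto\log(s-j)!$ are at most $C/s$ for $j\leq s/2$. So (\ref{eq:K}) shows that there is an affine function $\phi$, with $\phi(l)=\log a_l$, such that
\begin{equation}
\label{eq:affine}
\log a_j\leq\phi(j)+H\quad\mbox{for }0\leq j\leq m+4d,\qquad H=\log(2s+2)+C\,\frac{(m+4d)^2}{s}.
\end{equation}

It remains to pass from $l$ to $k$. By the Cauchy--Schwarz inequality, $(\dE X^l)^2\leq\dE X^k\,\dE X^{2l-k}$. Also
$$
\frac{k!\,(2l-k)!}{(l!)^2}=\prod_{i=1}^{l-k}\frac{l+i}{k+i}\leq\binom{2(l-k)}{l-k}\leq e^{3d}.
$$
Using (\ref{eq:affine}) at $j=2l-k$, we obtain
$$
\log a_k\geq2\phi(l)-\phi(2l-k)-H-3d=\phi(k)-H-3d.
$$
By (\ref{eq:affine}), the least concave majorant of $\log a_j$ on $\{0,\ldots,m\}$ is at most $\phi+H$. Thus the gap at $k$ is at most $2H+3d$. Since $\sqrt s\leq d\leq s$, this is at most $C(m^2/s+d)$.
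\end{proof}

For a family $\mathcal F$ of lifetimes, let $\Sigma(\mathcal F)$ be the set of all sums $\beta_1X_1+\cdots+\beta_nX_n$, where $n\geq1$, the weights $\beta_i$ are positive, and the $X_i$ are independent copies of members of $\mathcal F$, with repetitions allowed.

\begin{theorem}
\label{thm:iff}
Let $\mathcal F$ be a family of lifetimes with finite moments of all orders. The following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_{S\in\Sigma(\mathcal F)}\Delta_s(S)\to0$ as $s\to\infty$.
\item[(b)] $\sup_{X\in\mathcal F}\sup_{u>0}\Delta_s(u+X)\to0$ as $s\to\infty$.
\item[(c)] $\sup_{X\in\mathcal F}D_m(X)=o(m)$ as $m\to\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $X\in\mathcal F$ and $u>0$, and let $X,X_1,X_2,\ldots$ be i.i.d. The sums $X+u(X_1+\cdots+X_n)/(n\dE X)$ belong to $\Sigma(\mathcal F)$ and converge to $X+u$ in $L^s$. By (\ref{eq:closed}), their iterated tails converge pointwise. The convergence is uniform, because the limit is a continuous tail function. Hence $\Delta_s(u+X)\leq\sup_{\Sigma(\mathcal F)}\Delta_s$, and (a) implies (b).

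Under (b), apply Proposition~\ref{prop:converse} with $s=Am$, for a fixed integer $A\geq4$. This gives $\limsup_m\sup_{\mathcal F}D_m/m\leq C/A$, and (c) follows by letting $A\to\infty$. Finally, (c) implies (a) by Theorem~\ref{thm:main}, since the defect is scale invariant.
\end{proof}

For a single lifetime, condition (c) can be read from the tail. Define
$$
V_X(t)=\inf\{x\geq0:\ \dP(X>x)\leq e^{-t}\},\qquad t>0.
$$
Then $X$ has the law of $V_X(\mathcal E)$, with $\mathcal E$ standard exponential. The function $V_X$ is the inverse of the cumulative hazard function, so the IFR property corresponds to its concavity.
\begin{definition}
A lifetime $X$ is asymptotically IFR if, for every $u\in(0,1)$,
\begin{equation}
\label{eq:AIFR}
\limsup_{t\to\infty}\frac{V_X((1-u)t)+V_X((1+u)t)}{2V_X(t)}\leq1.
\end{equation}
\end{definition}
We shall use Laplace's method in the following form.
\begin{lemma}
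\label{lem:Laplace}
Let $v_m$ be nonnegative nondecreasing functions on $(0,\infty)$, bounded on $[1,\infty)$ by a fixed polynomial, and converging pointwise to a positive continuous function $v$. Put $v(0)=v(0+)$. For every $p>0$,
$$
\frac1m\log\int_0^\infty v_m(t)^{pm}e^{-tm}\,dt\longrightarrow\max_{t\geq0}\,(p\log v(t)-t).
$$
The proportion of the integral coming from outside any neighborhood of the set of maximizers tends to zero.
\end{lemma}
\begin{proof}
By monotonicity, $v_m\to v$ uniformly on each interval $[\delta,1/\delta]$. On $(0,\delta]$ the integrand is at most $v_m(\delta)^{pm}$. By the polynomial bound, the integral over $[1/\delta,\infty)$ is at most $e^{-m/(2\delta)}$ for small $\delta$. Both assertions follow by letting $m\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{theorem}
\label{thm:tail}
Let $X$ be a lifetime with finite moments of all orders. Then $\sup_{S\in\Sigma(\{X\})}\Delta_s(S)\to0$ as $s\to\infty$ if and only if $X$ is asymptotically IFR.
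\end{theorem}
\begin{proof}
Write $V=V_X$. By Theorem~\ref{thm:iff}, we must show that (\ref{eq:AIFR}) is equivalent to $D_m(X)=o(m)$. For constants $b_m>0$ to be chosen, consider the convex functions
$$
\kappa_m(p)=\frac1m\log\dE(X/b_m)^{pm},\qquad p\geq0.
$$
By Stirling's formula, uniformly for $p=k/m$ in bounded sets,
\begin{equation}
\label{eq:stirling}
\frac1m\log\left(a_k(X)\,(m/b_m)^k\right)=\kappa_m(p)-p\log p+p+o(1).
\end{equation}

\noindent\textit{Sufficiency of (\ref{eq:AIFR}).} For large $t$ we have $V(3t/2)\leq3V(t)$, and hence $V(rt)\leq3r^3V(t)$ for all $r\geq1$. Take $b_m=V(m)$. By Helly's theorem, every sequence of integers $m\to\infty$ has a subsequence along which $V(tm)/b_m\to v(t)$ for all $t>0$. The limit is nondecreasing and, by (\ref{eq:AIFR}), midpoint concave. So it is concave and continuous, and it is positive because $v(1)=1$. By Lemma~\ref{lem:Laplace},
$$
\kappa_m(p)\longrightarrow\kappa(p)=\sup_{t>0}\,(p\log v(t)-t),\qquad p\geq0.
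$$
The convergence is uniform on $[0,1]$, since the functions are convex and the limit is continuous.

The function $p\log(y/p)$ is jointly concave and is increasing in $y$. So $p\log(v(t)/p)-t$ is jointly concave in $(p,t)$, and its supremum over $t$, which is $\kappa(p)-p\log p$, is concave. By (\ref{eq:stirling}), $D_m(X)=o(m)$ along the subsequence, and therefore along all the integers.

\medskip
\noindent\textit{Necessity of (\ref{eq:AIFR}).} Assume $D_m(X)=o(m)$. Take $b_m=(\dE X^m)^{1/m}$, so that $\kappa_m(0)=\kappa_m(1)=0$. By (\ref{eq:stirling}), at the points $k/m$ of any bounded interval, $\kappa_m(p)-p\log p$ is within $o(1)$ of a concave function. At these points $\kappa_m(p)$ therefore lies between $0$ and $p\log p$, up to $o(1)$.

Thus every sequence $m\to\infty$ has a subsequence along which $\kappa_m$ converges on $(0,\infty)$ to a convex function $\kappa$, with $\kappa(0+)=0$, such that $G(p)=\kappa(p)-p\log p+p$ is concave. These two properties make $\kappa$ continuously differentiable. Define
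$$
v(t)=\inf_{p>0}e^{(\kappa(p)+t)/p},\qquad t>0.
$$
The function $G$ is the infimum of its tangent lines $\alpha+\beta p$, and $\alpha\geq0$ since $G(0+)=0$. Hence
$$
v(t)=\inf_{(\alpha,\beta)}\inf_{p>0}\,p\,e^{\beta-1+(\alpha+t)/p}=\inf_{(\alpha,\beta)}e^\beta(\alpha+t),
$$
so $v$ is concave and continuous.

We show that $V(tm)/b_m\to v(t)>0$, following the proof of the G\"artner--Ellis theorem \cite{DZ98}. Markov's inequality gives $\limsup V(tm)/b_m\leq v(t)$. For the lower bound, let $I(p)=p\kappa'(p)-\kappa(p)$. This function is continuous, and $0\leq I(p)\leq p$ by the convexity of $\kappa$ and the concavity of $G$. Since $\kappa$ is differentiable at $p$, Markov's inequality shows that $\log(X/b_m)\to\kappa'(p)$ in probability under the law biased by $X^{pm}$. Undoing the bias, for every $\delta>0$,
$$
\dP\left(X>b_me^{\kappa'(p)-\delta}\right)\geq e^{-m(I(p)+p\delta+o(1))}.
$$
Thus $\liminf V(tm)/b_m\geq e^{\kappa'(p)}>0$ whenever $I(p)<t$.

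Let $0<t'<t$. If $t'=I(p)$ for some $p$, then $e^{\kappa'(p)}=e^{(\kappa(p)+t')/p}\geq v(t')$. Otherwise $I<t'$ everywhere, and $e^{\kappa'(p)}\geq e^{\kappa(p)/p}\geq v(t')e^{-t'/p}$ for arbitrarily large $p$. In both cases $\liminf V(tm)/b_m\geq v(t')$. Letting $t'\uparrow t$ proves the convergence, which is locally uniform by monotonicity.

Given any sequence $t_j\to\infty$, apply this to a subsequence of $m=\lfloor t_j\rfloor$. Along it, the quotient in (\ref{eq:AIFR}) tends to $(v(1-u)+v(1+u))/(2v(1))\leq1$. This proves (\ref{eq:AIFR}).
\end{proof}

\begin{remark}
If $V_X$ is regularly varying with index $\gamma$, then (\ref{eq:AIFR}) holds exactly when $\gamma\leq1$. This covers every bounded lifetime, every tail with $-\log\dP(X>x)\sim\lambda x^\alpha$ and $\alpha\geq1$, and also heavy tails such as $e^{-x/\log x}$. On the other hand, (\ref{eq:AIFR}) fails for every unbounded lifetime with values in $\{2^j:j\geq0\}$, however light its tail. Indeed, $V_X$ then has arbitrarily late jumps by a factor of at least $2$, whereas under (\ref{eq:AIFR}) all its rescaled limits are continuous.
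\end{remark}

\section{Iterated distributions induced by sums of Weibull variables}
A Weibull variable with shape parameter $\alpha$ and unit scale has $V_X(t)=t^{1/\alpha}$. By Theorem~\ref{thm:tail}, the approximation is uniform exactly when $\alpha\geq1$. The proof of necessity used unequal weights. We now show that, for $\alpha<1$, uniformity already fails for convolution powers, and we describe their limits.

Throughout this section, $V=V_X$ is regularly varying with index $\gamma>1$, $\mu=\dE X$, and $S_n$ is the sum of $n$ independent copies of $X$. We let $s\to\infty$, and $n=n(s)\geq1$ may depend on $s$. The following lemma is a form of the single large jump principle, which for these tails goes back to Nagaev~\cite{Nag69}.

\begin{lemma}
\label{lem:jump}
Assume $n\mu/V(s)\to b\in[0,\infty)$, and put $v_s(t)=V_{S_n}(ts)/V(s)$. Then $v_s(t)\to b+t^\gamma$ for every $t>0$. For large $s$, the functions $v_s$ are bounded on $[1,\infty)$ by a fixed polynomial.
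\end{lemma}
\begin{proof}
Fix $A>0$ and $\delta\in(0,1/4]$. Let $r\to\infty$, with $n\leq AV(r)$, and put $\lambda=(1-\delta)r/V(r)$, which tends to zero. By Theorem~1.5.3 in \cite{BGT87}, $\sup_{1\leq u\leq r}V(u)/u\sim V(r)/r$. So, for large $r$, we have $\lambda V(\min(u,r))\leq1+(1-\delta/2)u$ for all $u>0$. Since $e^z\leq1+z+z^2e^z$ for $z\geq0$,
$$
\dE e^{\lambda\min(X,V(r))}\leq1+\lambda\mu+e\lambda^2\int_0^\infty V(u)^2e^{-\delta u/2}\,du\leq e^{\lambda\mu+O(\lambda^2)}.
$$
As $n\lambda^2=o(r)$, truncation at $V(r)$ and Markov's inequality give, for large $r$,
$$
\dP(S_n>n\mu+V(r))\leq ne^{-r}+e^{-(1-\delta)r+o(r)}\leq e^{-(1-2\delta)r}.
$$
Thus $V_{S_n}((1-2\delta)r)\leq n\mu+V(r)$, uniformly in $n\leq AV(r)$. By regular variation, this yields the polynomial bound and $\limsup v_s(t)\leq b+t^\gamma$.

Conversely, $\dP(X\geq V(r))\geq e^{-r}$, and $\inf_{n\geq1}\dP(S_{n-1}\geq(1-\delta)(n-1)\mu)>0$ by the law of large numbers. Hence $V_{S_n}((1+\delta)r)\geq(1-\delta)(n-1)\mu+V(r)$ for large $r$, which gives the lower bound.
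\end{proof}

Let $\zeta\in(0,1)$ be the solution of $\zeta=1-e^{-\gamma\zeta}$, and put
$$
b_c=(\gamma\zeta)^\gamma\,\frac{1-\zeta}{\zeta}.
$$

\begin{theorem}
\label{thm:Weib}
Assume $V$ is regularly varying with index $\gamma>1$, and $n\mu/V(s)\to b\in[0,\infty]$. The following hold for $y\geq0$.
\begin{enumerate}
\item[(a)] If $b>b_c$, then $\Fs{S_n}{s}(yn\mu/s)\to e^{-y}$.
\item[(b)] If $b<b_c$, then $\Fs{S_n}{s}\left(y(b+t_b^\gamma)V(s)/s\right)\to e^{-y}$, where $t_b$ is the largest root of $\gamma t^{\gamma-1}-t^\gamma=b$.
\item[(c)] If $b=b_c$, every subsequential limit of $y\mapsto\Fs{S_n}{s}(yn\mu/s)$ has the form
$$
(1-\omega)e^{-y}+\omega e^{-(1-\zeta)y},\qquad\omega\in[0,1].
$$
Each of these functions is the limit for a suitable sequence $n(s)$ with $n\mu/V(s)\to b_c$.
\end{enumerate}
\end{theorem}
\begin{proof}
By (\ref{eq:mix}), it is enough to find the limit laws of $S_n^*$ after rescaling. Since $\dE S_n^s\geq(n\mu)^s$, for $0<\delta<1$ we have
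\begin{equation}
\label{eq:below}
\dP(S_n^*\leq(1-\delta)n\mu)\leq(1-\delta)^s .
\end{equation}
We shall also use that $\|S_n/n\|_r$ is nonincreasing in $n$ for $r\geq1$, by Jensen's inequality.

\begin{description}
\item[{\rm\textit{The case $b<\infty$}.}]
The variable $S_n^*/V(s)$ has the law of $v_s(T)$, where $T$ has density proportional to $v_s(t)^se^{-ts}$. By Lemmas~\ref{lem:Laplace} and~\ref{lem:jump}, and by (\ref{eq:below}) for $T$ near zero, it concentrates on the values $b+t^\gamma$ for which $t\geq0$ maximizes $f(t)=(b+t^\gamma)e^{-t}$.

For $t>0$, $f(t)-f(0)$ has the sign of $t^\gamma/(e^t-1)-b$. The function $t^\gamma/(e^t-1)$ has its unique maximum at $t=\gamma\zeta$, with value $b_c$. So for $b>b_c$ the only maximizer of $f$ is $0$. For $b=b_c$ the maximizers are $0$ and $\gamma\zeta$, and the corresponding values of $b+t^\gamma$ are $b_c$ and $b_c/(1-\zeta)$. For $b<b_c$ every maximizer is positive. As $f'$ has the sign of the unimodal function $\gamma t^{\gamma-1}-t^\gamma-b$, the only maximizer is then $t_b$. This proves (a) for finite $b$, (b), and the first part of (c).

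\item[{\rm\textit{The case $b=\infty$}.}]
Fix $b'>2^\gamma b_c$ and put $n'=\lceil b'V(s)/\mu\rceil$, so that $n'\leq n$ eventually. Lemma~\ref{lem:Laplace} with $p=2$ gives
$$
\|S_{n'}\|_{2s}/V(s)\to\max_{t\geq0}\,(b'+t^\gamma)e^{-t/2}=b'.
$$
Hence $\mu\leq\|S_n/n\|_{2s}\leq\|S_{n'}/n'\|_{2s}\to\mu$, and
$$
\dP(S_n^*>(1+\delta)n\mu)\leq\frac{\dE S_n^{2s}}{(1+\delta)^s(n\mu)^{2s}}\longrightarrow0.
$$
Together with (\ref{eq:below}), this completes the proof of (a).
\end{description}

It remains to obtain every $\omega$. Fix $\beta\in(b_c,b_c/(1-\zeta))$ and put $\omega_s(n)=\dP(S_n^*>\beta V(s))$. Let $n$ run through the integers with $|n\mu/V(s)-b_c|\leq\delta$, for a small fixed $\delta$. By the first case, $\omega_s(n)$ goes from $1-o(1)$ to $o(1)$. Moreover, uniformly in this range, $S_n^*/V(s)$ avoids a fixed neighborhood of $\beta$ with probability tending to one.

Since $S_{n+1}\geq S_n$, the total variation distance between the measures $S_n^s\,d\dP/\dE S_n^s$ and $S_{n+1}^s\,d\dP/\dE S_{n+1}^s$ is at most
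$$
1-\frac{\dE S_n^s}{\dE S_{n+1}^s}\leq1-\left(\frac{n}{n+1}\right)^s\leq\frac sn\longrightarrow0,
$$
where we used $\gamma>1$. Under the first measure, $S_{n+1}-S_n$ has the law of $X$, so it is negligible compared with $V(s)$. Hence $\omega_s(n+1)-\omega_s(n)\to0$ uniformly in the range, and we can choose $n(s)$ with $\omega_s(n(s))\to\omega$. Letting $\delta\to0$ slowly with $s$ concludes the proof.
\end{proof}

\begin{remark}
For the Weibull distribution with shape parameter $1/2$ and unit scale, we have $\gamma=2$, $\mu=2$, $\zeta=0.7968\ldots$ and $b_c=0.6476\ldots$. The transition thus occurs when the number of claims is about $0.324\,s^2$. At that size, the normalized stop-loss transform of order $s$ can converge to any mixture of two exponential tails whose means are in the ratio $1/(1-\zeta)$, about $4.92$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AHO19} I. Arab, M. Hadjikyriakou and P.~E. Oliveira, On the limit behavior of iterated equilibrium distributions for the Gamma and Weibull families, arXiv:1901.01793 (2019).

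\bibitem{AE76} J.-P. Aubin and I. Ekeland, Estimates of the duality gap in nonconvex optimization, \textit{Math. Oper. Res.} 1 (1976), 225--245.

\bibitem{AM89} J. Averous and M. Meste, Tailweight and life distributions, \textit{Statist. Probab. Lett.} 8 (1989), 381--387.

\bibitem{BMP63} R.~E. Barlow, A.~W. Marshall and F. Proschan, Properties of probability distributions with monotone hazard rate, \textit{Ann. Math. Statist.} 34 (1963), 375--389.

\bibitem{BB73} P. van Beek and J. Braat, The limits of sequences of iterated overshoot distribution functions, \textit{Stochastic Process. Appl.} 1 (1973), 307--316.

\bibitem{BGT87} N.~H. Bingham, C.~M. Goldie and J.~L. Teugels, \textit{Regular Variation}, Cambridge University Press, 1987.

\bibitem{BMM22} S.~G. Bobkov, A. Marsiglietti and J. Melbourne, Concentration functions and entropy bounds for discrete log-concave distributions, \textit{Combin. Probab. Comput.} 31 (2022), 54--72.

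\bibitem{CP89} T. Cacoullos and V. Papathanasiou, Characterizations of distributions by variance bounds, \textit{Statist. Probab. Lett.} 7 (1989), 351--356.

\bibitem{DZ98} A. Dembo and O. Zeitouni, \textit{Large Deviations Techniques and Applications}, 2nd ed., Springer, 1998.

\bibitem{FP93} E. Fagiuoli and F. Pellerey, New partial orderings and applications, \textit{Naval Res. Logist.} 40 (1993), 829--842.

\bibitem{HS69} W.~L. Harkness and R. Shantaram, Convergence of a sequence of transformations of distribution functions, \textit{Pacific J. Math.} 31 (1969), 403--415.

\bibitem{Hay56} W.~K. Hayman, A generalisation of Stirling's formula, \textit{J. Reine Angew. Math.} 196 (1956), 67--95.

\bibitem{Jan12} S. Janson, Simply generated trees, conditioned Galton--Watson trees, random allocations and condensation, \textit{Probab. Surv.} 9 (2012), 103--252.

\bibitem{Lat97} R. Lata{\l}a, Estimation of moments of sums of independent real random variables, \textit{Ann. Probab.} 25 (1997), 1502--1513.

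\bibitem{MR80} A.~L. Miroshnikov and B.~A. Rogozin, Inequalities for the concentration function, \textit{Theory Probab. Appl.} 25 (1980), 176--180.

\bibitem{Nag69} A.~V. Nagaev, Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold. I, \textit{Theory Probab. Appl.} 14 (1969), 51--64.

\bibitem{VSL81} Y. Vardi, L.~A. Shepp and B.~F. Logan, Distribution functions invariant under residual-lifetime and length-biased sampling, \textit{Z. Wahrsch. Verw. Gebiete} 56 (1981), 415--426.

\end{thebibliography}

\end{document}
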